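# A Short Hardness Proof for the Separation of Strengthened GSECs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Capacity constraints are among the basic cutting planes for the Capacitated Vehicle Routing Problem. When their right-hand sides are computed by exact bin packing, they are called strengthened generalized subtour elimination constraints (GSECs). Lodi, Ralphs and Woeginger proved that finding a strengthened GSEC of maximum violation, for an arbitrary input point and data encoded in binary, is $\Sigma_2^P$-hard.

We give a simpler proof of their theorem, starting from quantified 3-satisfiability. The point to be separated is supported on the edges at the depot, and neither a consistency gadget nor an induction is needed. The argument rests on the fact that items of sizes $1/m$ and $1/(m+1)$ can fill a unit bin exactly only if they all have the same size.

## 1 Introduction

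An instance of the *Capacitated Vehicle Routing Problem* (CVRP) has a depot $0$, a set $N$ of customers with demands $d_v$, and $k$ vehicles of capacity $K$. Let $E$ be the edge set of the complete graph on $N\cup\{0\}$. In the standard formulation, a variable $x_e$ counts the traversals of edge $e$, and capacity is enforced by the *generalized subtour elimination constraints* (GSECs)

$$x(\delta(S))\ \ge\ 2b(S)\qquad \forall S\subset N,\ |S|>1. \tag{1}$$

Here, $x(\delta(S))$ is the sum of $x_e$ over the edges with exactly one end in $S$, and $b(S)$ is a lower bound on the number of vehicles needed for $S$. We write $d(S)=\sum_{v\in S}d_v$.

The difficulty of finding violated constraints (1) depends on the bound. For $d(S)/K$, the task takes polynomial time (McCormick et al. [2003]). For $\lceil d(S)/K\rceil$, Diarrassouba [2017] proved it strongly *NP*-hard. In this paper, $b(S)$ is always the least number of bins of size $K$ into which the demands in $S$ can be packed. Lodi et al. [2014] named the resulting inequalities *strengthened GSECs* and showed that finding one of maximum violation is $\Sigma_2^P$-hard. Theirs is the only earlier proof known to us, and our purpose is to give a simpler one. We first recall the required notions.

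### 1.1 The Polynomial Hierarchy

The class $\Sigma_2^P$ consists of the decision problems that can be written as $\exists y\,\forall z: R(y,z)$, where $y$ and $z$ have polynomial length and $R$ can be evaluated from the instance in polynomial time. Our hardness proof uses one external result, namely the $\Sigma_2^P$-completeness of the following problem, due to Stockmeyer [1977] and Wrathall [1977]. (It is usually stated for the negation of $\phi$, in disjunctive normal form.)

> **Problem:** 2-QUANTIFIED 3-SAT
>
> **Instance:** A formula $\phi(Y,Z)$ in conjunctive normal form, with at most three literals per clause, over disjoint sets $Y$ and $Z$ of variables.
>
> **Question:** Is there a truth setting of $Y$ under which no truth setting of $Z$ satisfies $\phi$?

For a broader account of hardness at this level, including general theorems on interdiction and robust optimization, see Grüne et al. [2026].

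### 1.2 Separation Problems

The *violation* of a set $S\subseteq N$ at a point $\hat x\in\mathbb{Q}_+^E$ is

$$\operatorname{viol}(S)=2b(S)-\hat x(\delta(S)).$$

The *maximally violated valid inequality problem* (MVVIP) asks for an inequality (1), including its right-hand side, that maximizes this quantity. Its *decision version* asks whether the maximum is at least a given rational number. The *non-membership problem* asks whether the maximum is positive. As in Lodi et al. [2014], numbers are encoded in binary, and $\hat x$ is not required to satisfy the degree equations or variable bounds of the CVRP formulation.

### 1.3 Overview

Section 2 states the theorem and compares the two proofs. Section 3 contains the new proof in full. Section 4, which is not needed for the theorem, carries the result over to the non-membership problem. Section 5 concludes.

## 2 Strengthened GSECs for the CVRP

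The first sentence of the following statement is Theorem 1 of Lodi et al. [2014].

**Theorem 1** *The MVVIP for the strengthened GSECs is $\Sigma_2^P$-hard. Its decision version is $\Sigma_2^P$-complete, even if all demands are positive, $b(N)\le 3$, and $\hat x\in[0,1]^E$ vanishes on every edge that is not incident with the depot.*

Before turning to the proof, we record the consequence that those authors drew from it.

**Corollary 1** *Unless $\Sigma_2^P=NP$, no polynomial-time algorithm converts every instance of this MVVIP into a single-level mixed integer linear maximization problem with the same optimal value.*

**Proof.** Deciding whether such a program has a solution of at least a given value is in *NP*. The conversion would therefore place a $\Sigma_2^P$-hard problem in *NP*. ■

We keep the outer plan of Lodi et al. [2014]. A setting of the existential variables is represented by two groups of customers, whose combined demand does not depend on the setting. The universal variables are represented by customers that contribute nothing to the cut. Together these customers have demand $2K$, and the violation reveals whether they need two bins or three.

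The work in the original proof lies in forcing this structure. Each existential literal has two customers, and edges of prohibitive weight tie customers together in pairs. Depot edges of weight $2^i$, analyzed by a downward induction, force exactly one pair per variable into the set. Two dummy customers, several blocks of decimal digits, and a second induction then control the packing.

Here, the formula is first turned into a single linear equation by the textbook encoding. Three observations then replace the gadgets.

- **Every selection is meaningful.** After a list of numbers is padded with enough zeros, the sums of exactly $m$ entries are precisely the subset sums of the original list. Thus there are no inconsistent truth settings to exclude. (This padding is folklore, familiar from the equal-cardinality version of PARTITION.)
- **The two groups need not agree.** In a NO instance, either group, if present in full, can be completed to a full bin. Whatever remains of a total demand of at most $2K$ then fits into a second bin. Thus no edges between customers are needed.
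- **Divisibility keeps the groups apart.** Their demands are close to $K/m$ and $K/(m+1)$, so they cannot share a full bin. Thus no dummy customers are needed.

## 3 Proof of Theorem 1

We use the following numerical form of 2-QUANTIFIED 3-SAT. Throughout, $a(I)=\sum_{i\in I}a_i$ and $c(J)=\sum_{j\in J}c_j$.

> **Problem:** 2-QUANTIFIED SUBSET-SUM
>
> **Instance:** Non-negative integers $a_1,\dots,a_t$ with sum $A$ and positive integers $c_1,\dots,c_s$ with sum $C$, where $s,t\ge1$. An integer $T$ with $0\le T\le C$.
>
> **Question:** Is there a set $I\subseteq\{1,\dots,t\}$ such that $a(I)+c(J)\ne T$ for all $J\subseteq\{1,\dots,s\}$?

The hardness of quantified subset sum is known; see Berman et al. [2002]. For completeness, we derive it by the usual one-digit-per-clause encoding (compare Cormen et al. [2009, Theorem 34.15]).

**Lemma 1** 2-QUANTIFIED SUBSET-SUM *is $\Sigma_2^P$-hard.*

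**Proof.** Take a formula $\phi(Y,Z)$, without loss of generality with $Y\neq\emptyset$ and at least one clause. Regard the variables as 0/1-valued, read $\neg w$ as $1-w$, and let $L_h$ be the sum of the literals in clause $h$. Add two new variables $z'_h,z''_h$ to $Z$ for each clause. Clause $h$ is satisfied if and only if they can be set so that $L_h+z'_h+z''_h=3$. The left-hand sides lie in $\{0,\dots,5\}$, so by uniqueness of base-6 expansions all these equations hold if and only if

$$\sum_h 6^h\,(L_h+z'_h+z''_h)=3\sum_h 6^h .$$

Collect terms and substitute $1-w$ for each variable $w$ with a negative coefficient, which only exchanges its two values. Discard the variables of $Z$ with coefficient zero. The equation now reads $\sum_i a_iy_i+\sum_j c_jz_j=T$, with integers $a_i\ge0$, $c_j>0$ and $T$ of polynomial length. The answer for $\phi$ is YES exactly when some setting of the $y_i$ leaves this equation unsolvable. If $T\notin[0,C]$, the all-zero setting does so, and we output the fixed YES instance $(a_1,c_1,T)=(0,2,1)$ instead. ■

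Now consider an instance of 2-QUANTIFIED SUBSET-SUM and put $m=2t+1$. Divide all $a_i$, all $c_j$ and $T$ by $2m(m+1)(A+C)$, keeping the same names for the scaled numbers and their sums. The answer is unchanged, and

$$A+C<\frac1{m(m+1)}. \tag{2}$$

Let $K=1$, and define

$$\rho=\frac{1-T}{m},\qquad \beta=\frac{1-C+T}{m+1}.$$

There are three kinds of customers.

- There are $t$ *red* customers with demands $\rho+a_1,\dots,\rho+a_t$, and $m$ further red customers with demand $\rho$.
- There are $t$ *blue* customers with demands $\beta-a_1,\dots,\beta-a_t$, and $m+1$ further blue customers with demand $\beta$.
- There are $s$ *small* customers with demands $c_1,\dots,c_s$.

All demands are positive, since (2) gives $T<1$ and $\beta-a_i\ge \frac1{m+1}-C-A>0$. Moreover, $b(N)\le3$: the further red customers have total demand $1-T\le 1$, the further blue ones have $1-C+T\le 1$, and all the others have $t(\rho+\beta)+C\le\frac{m-1}{m}+C<1$. We may thus take $k=3$.

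Since $m\ge t$, the following holds as $I$ ranges over the subsets of $\{1,\dots,t\}$:

$$\text{the possible total demands of $m$ red customers are the numbers } 1-T+a(I); \tag{3}$$

$$\text{those of $m+1$ blue customers are the numbers } 1-C+T-a(I). \tag{4}$$

Call a set $S\subseteq N$ an *obstruction* if it contains all small customers, has $d(S)\le2$, and cannot be packed into two bins.

**Lemma 2** *If the* 2-QUANTIFIED SUBSET-SUM *instance has answer NO, then there is no obstruction.*

**Proof.** Let $S$ contain all small customers and have $d(S)\le 2$. For every $I$ there is a $J$ with $a(I)+c(J)=T$, and hence with

$$\big(1-T+a(I)\big)+c(J)=1\qquad\text{and}\qquad\big(1-C+T-a(I)\big)+\big(C-c(J)\big)=1.$$

By (3) and (4), any $m$ red customers can therefore be completed to a full bin by small customers, and so can any $m+1$ blue customers. If $S$ contains either kind of group, we fill one bin in this way. The rest of $S$ has demand at most $1$ and fits into a second bin.

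Otherwise, $S$ has at most $m-1$ red and at most $m$ blue customers. Its red and small customers have total demand at most $\frac{m-1}{m}+A+C<1$, and its blue customers have at most $m\beta<1$. Again two bins suffice. ■

**Lemma 3** *If the* 2-QUANTIFIED SUBSET-SUM *instance has answer YES, then there is an obstruction $S$ with $1<|S|<|N|$.*

**Proof.** Let $I$ certify the answer YES. By (3) and (4), we can form $S$ from $m$ red customers of total demand $1-T+a(I)$, from $m+1$ blue customers of total demand $1-C+T-a(I)$, and from all small customers. Then $d(S)=2$ and $1<|S|<|N|$.

Suppose that $S$ is packed into two bins. Both are then full. Consider a bin with $p\ge1$ red customers, $q$ blue customers, and the small customers indexed by $J$. For suitable $I',I''\subseteq\{1,\dots,t\}$, its load is

$$1=\frac pm+\frac q{m+1}+\Big[a(I')+c(J)\Big]-\Big[a(I'')+\frac pm\,T+\frac q{m+1}\,(C-T)\Big].$$

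As $p\le m$ and $q\le m+1$, both brackets lie in $[0,A+C]$. Multiplying by $m(m+1)$ and using (2), we see that the integers $m(m+1)$ and $p(m+1)+qm$ differ by less than one, so they are equal. Hence $m$ divides $p$, which forces $p=m$ and $q=0$. The load of the bin is therefore $1-T+a(I)+c(J)=1$, contrary to the choice of $I$. ■

It remains to specify the point to be separated. Set

$$\hat x_{0v}=d_v\ \text{ for every red or blue customer } v,\qquad \hat x_e=0\ \text{ for all other edges } e.$$

**Lemma 4** *Some set $S\subseteq N$ has $\operatorname{viol}(S)\ge4+C$ if and only if an obstruction exists, and every obstruction is such a set.*

**Proof.** Adding small customers to $S$ leaves $\hat x(\delta(S))$ unchanged and does not decrease $b(S)$. We may thus assume that $S$ contains all of them, in which case

$$\operatorname{viol}(S)=2b(S)-d(S)+C.$$

Since $b(S)\le 3$ and $d(S)>0$, this is at least $4+C$ exactly when $b(S)=3$ and $d(S)\le2$. ■

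By Lemmas 2–4, some inequality (1) is violated by at least $4+C$ if and only if the 2-QUANTIFIED SUBSET-SUM instance has answer YES. The construction takes polynomial time, so Lemma 1 gives the claimed hardness. If integer demands are wanted, multiply the demands and $K$ by a common denominator and leave $\hat x$ as it is. No violation changes.

Finally, the decision version lies in $\Sigma_2^P$. The maximum violation is at least $\theta$ if and only if there exist a set $S$ as in (1) and an integer $h\in\{1,\dots,|N|\}$ with $2h-\hat x(\delta(S))\ge\theta$, such that every assignment of $S$ to $h-1$ bins overloads some bin. This proves Theorem 1. ■

## 4 The Non-Membership Problem

Theorem 1 compares the maximum violation with a threshold. At the cost of more vehicles and edges between customers, the threshold can be absorbed into the point.

**Proposition 1** *It is $\Sigma_2^P$-complete to decide whether a given non-negative rational point, not required to satisfy the degree equations or variable bounds, violates some strengthened GSEC.*

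**Proof.** Membership in $\Sigma_2^P$ follows as above. For hardness, start from the instance of Section 3 with $K=1$. Let $\ell$ be the number of red and blue customers, and let $1/\eta$ be a common denominator of the demands. Add a set $H$ of $\ell$ customers with demand $1$, together with $\ell$ vehicles. Fix $r\in H$, and let $n$ be the new number of customers. Call $H$ together with the small customers the *core*. The new point has the following non-zero entries.

- Every edge inside the core has value $2n$.
- For every red or blue $v$, edge $\{0,v\}$ has value $1+d_v$ and edge $\{r,v\}$ has value $1$.
- Edge $\{0,r\}$ has value $\ell+4+C-\eta$.

A set $S$ that splits the core or avoids it has cut value at least $2|S|\ge 2b(S)$, so its inequality holds. Every other set has the form $S_0\cup H$, where $S_0$ is a set of old customers containing all small ones. It needs $b(S_0)+\ell$ bins and has cut value $\hat x(\delta(S_0))+2\ell+4+C-\eta$, where $\hat x$ is the old point. In terms of the old violation, its violation is therefore

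$$\operatorname{viol}(S_0)-(4+C)+\eta .$$

Both $\operatorname{viol}(S_0)$ and $4+C$ are integer multiples of $\eta$, so this is positive exactly when $\operatorname{viol}(S_0)\ge4+C$. Lemmas 1–4 complete the proof. ■

## 5 Conclusions

The hardness theorem of Lodi et al. [2014] follows from one linear equation over binary variables and the coprimality of two consecutive integers. In the instances of Section 3, the cut function is just the total demand of the selected red and blue customers. The second-level difficulty is thus already present in the question of whether some set of items, containing prescribed ones and having total size at most two, needs a third unit bin.

Like the original reduction, ours relies on numbers encoded in binary and on a point that need not satisfy the degree equations. It does not address unary data, or points that satisfy both the degree equations and all rounded capacity inequalities.

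## References

P. Berman, M. Karpinski, L. L. Larmore, W. Plandowski, and W. Rytter. On the complexity of pattern matching for highly compressed two-dimensional texts. *Journal of Computer and System Sciences*, 65:332–350, 2002.

T. H. Cormen, C. E. Leiserson, R. L. Rivest, and C. Stein. *Introduction to Algorithms*. MIT Press, third edition, 2009.

I. Diarrassouba. On the complexity of the separation problem for rounded capacity inequalities. *Discrete Optimization*, 25:86–104, 2017.

C. Grüne, B. Johannes, J. B. Orlin, and L. Wulf. Completeness in the polynomial hierarchy and PSPACE for many natural problems derived from NP. arXiv:2602.12350, 2026.

A. Lodi, T. K. Ralphs, and G. J. Woeginger. Bilevel programming and the separation problem. *Mathematical Programming*, 146:437–458, 2014. Also COR@L Technical Report 12T-015-R2.

S. T. McCormick, M. R. Rao, and G. Rinaldi. Easy and difficult objective functions for max cut. *Mathematical Programming*, 94:459–466, 2003.

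L. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3:1–22, 1977.

C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science*, 3:23–33, 1977.
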